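\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\PPV}{\textsf{PPV}}
\newcommand{\vol}{\operatorname{vol}}

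\title{Optimal Weight Design for $\ell_1$ State Recovery\\ When Almost All Measurements Are Attacked}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted $\ell_1$ estimator can survive an attack on most of its measurements if a detector supplies a good estimate of the attack support. We determine how good this prior must be when a fraction $1-\theta$ of the measurements is attacked and $\theta\to0$. The model is noise-free, the prior is a worst-case set of the same size as the attack support, and the weights may depend on the measurement matrix and the prior but not on the measured values. Let $r$ be the attacked fraction of the measurements that the prior declares safe. The two-level weights of Zheng, Anubi and Dixon require $r<14\theta$ for every matrix with $n\ge2$ states. We show that, with sufficiently many measurements, the largest $r$ allowed by any matrix and any weights is
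\[
(1+o(1))\max\Big\{\frac1{2n},\ \frac{\log\log(1/\theta)}{4\log(1/\theta)}\Big\},
\]
uniformly in $n$. Gaussian matrices with $O(n\theta^{-1}\log^3(1/\theta))$ rows attain this value. On such matrices, weights computed from $O(\log(1/\theta))$ eigenvalue problems tolerate $r$ of order $1/\log(1/\theta)$. The same threshold holds when attacks and misses are budgeted at each step of a horizon $T$, provided $n\ge T^2/\theta$.
\end{abstract}

\section{Notation and Preliminaries}\label{sec:notation}

Vectors are bold, matrices are upper-case, and index sets are calligraphic. The rows of $H\in\R^{N\times n}$ are $\bh_i^\top$, and $H_{\cS}$ consists of the rows indexed by $\cS$. The $j$th coordinate vector is $\one_j$. For a matrix, $\|X\|$ is the spectral norm and $\vol(X)=\det(X^\top X)^{1/2}$. Logarithms are natural. A Gaussian vector or matrix has independent standard normal entries. The symbols $c_0,c_1,c_2$ denote positive absolute constants.

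We use the following known facts.
\begin{enumerate}
\item[(F1)] \emph{Radial isotropy} \cite{KT,Barthe,Forster}. Consider $M$ nonzero vectors $\bh_i\in\R^D$. Suppose that each subspace $V$ with $0<\dim V<D$ contains fewer than $M\dim V/D$ of them. Then for some invertible $G$, the unit vectors $\bu_i=G\bh_i/\|G\bh_i\|_2$ satisfy $\sum_i\bu_i\bu_i^\top=(M/D)I$.

\item[(F2)] \emph{Restricted invertibility} \cite{SS}. If $U$ has $M$ columns, all of unit length, and $0<\tau<1$, then some $\lfloor\tau^2M/\|U\|^2\rfloor$ of its columns form a matrix whose least singular value is at least $1-\tau$.

\item[(F3)] \emph{Covering.} The unit sphere of $\R^D$ can be partitioned into at most $(1+4/\delta)^D$ cells of diameter at most $\delta$. This is the volume bound for a $\delta/2$-net.

\item[(F4)] \emph{Gaussian submatrices.} Let $H\in\R^{N\times n}$ be Gaussian and $n\le s\le N$. With probability at least $1-e^{-2n}$,
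\[
\|H_{\cS}\|^2\le25\,s\log(eN/s)\qquad\text{whenever }|\cS|\le s .
\]
This is a union bound over $\Pr(\|H_{\cS}\|>\sqrt s+\sqrt n+t)\le e^{-t^2/2}$ \cite{DS}.

\item[(F5)] \emph{Uniform counting.} Let $H\in\R^{N\times n}$ be Gaussian, $0<p\le1/2$, and $N\ge c_0nL^2p^{-1}\log(1/p)$. The following holds with probability at least $1-e^{-2n}$. Every set
\[
\{\bh:\|X^\top\bh\|_q\le1\},\qquad X\in\R^{n\times L},\quad q\in\{1,2\},
\]
of Gaussian measure at most $p$ contains at most $2pN$ rows of $H$. Each such set is defined by at most $2^L$ inequalities of degree at most two in $nL$ parameters. The family therefore has VC dimension $O(nL^2)$ \cite{GJ}, and the relative deviation bound of \cite{LLS} gives the claim.

\item[(F6)] \emph{Correlation of symmetric events.} Let $\bg,\bg'\in\R^L$ be jointly normal Gaussian vectors with $\mathbb E\,\bg'\bg^\top=\varrho I$. If $F=-F$, the indicators of $\bg\in F$ and $\bg'\in F$ have covariance at most $\varrho^2\Pr(\bg\in F)$. This follows from the Hermite expansion, which has no terms of degree one.
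\end{enumerate}

\section{Introduction}\label{sec:intro}

The controller of a cyber-physical system acts on a state estimate, so an attacker who alters sensor data can steer the plant. The usual model is
\begin{equation}\label{eq:model}
\by=H\bx+\be,\qquad H\in\R^{N\times n},
\end{equation}
where the attack $\be$ has limited support and unlimited magnitude. Minimizing $\|\by-H\bx\|_1$ recovers the state when the support is small enough \cite{CT,FTD}. Without further information, no estimator can handle attacks on half of the measurements.

An estimate of the support changes this picture. In compressed sensing, such an estimate is exploited by lowering the weights of the suspected coordinates \cite{VL,FMSY}. Zheng, Anubi and Dixon \cite{ZAD} study this approach for state recovery. Their estimator gives weight $\omega$ to the measurements flagged by a detector and weight $1$ to all others. They relate its error to the precision $\PPV$ of the detector, recommend a small $\omega$ when $\PPV>1/2$, and report recovery in simulations with $60\%$ of the measurements attacked. This raises two questions. How precise must the detector be as the attacked fraction approaches one? Are two weight levels enough to make the best use of it?

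Earlier work addresses neighboring questions. Without a prior, the $\ell_1$ decoder for a tall Gaussian matrix tolerates an attacked fraction of about $0.239$ \cite{DMT}. Schneider \cite{Schneider} had found the same constant for centrally symmetric polytopes, and the bound of McMullen and Shephard \cite{MS} limits every matrix with $n\ge2$ to about $1/3$; see \cite{LN} for the correspondence. In statistics, the breakdown of $\ell_1$ regression has been related to leverage \cite{EM} and improved by down-weighting rows of high leverage \cite{GSS}. The authors of \cite{DPT} rescale the rows to radial isotropic position in order to handle randomly located corruptions. Erasure-robust frames \cite{FM,Wang} remain well conditioned after a worst-case deletion of rows. In our problem, a worst-case deletion is followed by a free choice of weights and then by worst-case errors. We know of no earlier bounds for the best weights in this setting.

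\textbf{Contributions}: Suppose that $b=\theta N$ measurements are safe and that the prior also declares $b$ measurements safe, of which $s$ are in fact attacked. Throughout the paper,
\begin{equation}\label{eq:dstar}
\Delta=\log\frac1\theta,\qquad d_\star=\min\Big\{n,\ \frac{2\Delta}{\log\Delta}\Big\}.
\end{equation}
We consider exact recovery from noise-free data, for every prior with these counts. The weights may depend on $H$ and on the prior, but not on $\by$.
\begin{enumerate}
\item The two-level weights of \cite{ZAD} require $s/b<14\theta$, for every $\omega$ and every $H$, when $n\ge2$ and $\theta\le1/20$ (Theorem~\ref{thm:two}).
\item As $\theta\to0$, no matrix and no weights tolerate more than $(1+o(1))\,b/(2d_\star)+1$ misses (Theorem~\ref{thm:converse}).
\item For a Gaussian matrix with order $n\Delta^3/\theta$ rows, suitable weights tolerate $(1-o(1))\,b/(2d_\star)$ misses with high probability (Theorem~\ref{thm:optimal}). The limit is thus determined together with its constant.
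\item We do not know how to compute those weights efficiently. For the same matrices and any $\theta\le1/3$, a spectral procedure tolerates $s/b$ of order $1/\Delta$ (Theorem~\ref{thm:spectral}). For $n\ge\Delta$ and small $\theta$, this is within a factor $O(\log\Delta)$ of the limit.
\end{enumerate}
These results count attacks and misses over the whole observation window. Theorem~\ref{thm:step} and Remark~\ref{rem:step} give the same threshold for counts imposed at every step of a horizon $T$, when $n\ge T^2/\theta$.

The two bounds meet for a geometric reason. Every matrix contains a fraction $L^{-(1/2+o(1))L}$ of rows that behave like $L\le n$ decoupled groups of sensors, and attacking just over half of one group defeats any weights. Conversely, when the best weights for a Gaussian matrix have to correct $L$ directions, the trusted rows must concentrate in a set of about this probability.

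Section~\ref{sec:model} describes the model. Section~\ref{sec:vuln} constructs the attacks, and Section~\ref{sec:recovery} constructs the weights. Section~\ref{sec:precision} restates the bounds in terms of precision, and Section~\ref{sec:conclusion} concludes.

\section{Model Development and Resilience Properties}\label{sec:model}

This section defines the estimators and reduces their resilience to a property of the rows that the prior trusts.

\subsection{System Model}

Consider the plant $\bx_{t+1}=A\bx_t$, $\by_t=C\bx_t+\be_t$, with $C\in\R^{m\times n}$. Stacking $T$ consecutive outputs gives \eqref{eq:model}, where $N=Tm$ and $H$ has blocks $C,CA,\dots,CA^{T-1}$. Except in Theorem~\ref{thm:step} and Remark~\ref{rem:step}, we treat $H$ as a single matrix with a single attack budget. This is the exact model for $T=1$, and it is the model described by the column space property (CSP) of \cite{ZAD} for every $T$.

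The attack is supported in an unknown set $\cT$. The detector flags a set $\hT$, and we call $\cB=\hT^c$ the \emph{trusted set}.

\begin{definition}[\textbf{Admissible prior}]
Let $0\le s\le b$ and $1\le b\le N/3$ be integers, and put $\theta=b/N$. A pair $(\cT,\hT)$ is $(b,s)$-admissible if
\[
|\cT|=|\hT|=N-b,\qquad |\cT\cap\cB|=s .
\]
Its precision is $\PPV=|\cT\cap\hT|/|\hT|=1-s/(N-b)$.
\end{definition}

In the notation of \cite{ZAD}, this is a prior with $\rho=1$. As in the recovery theorem there, only the size and precision of the prior are assumed.

\begin{definition}[\textbf{Weight rule}]
A weight rule assigns to each $\hT$ a vector $\bw\in[0,\infty)^N$, which may also depend on $H$, $b$ and $s$. The rule tolerates $s$ misses if the true state is the unique minimizer of
\begin{equation}\label{eq:decoder}
\bz\mapsto\sum_{i=1}^Nw_i\,|y_i-\bh_i^\top\bz|
\end{equation}
for every state, every $(b,s)$-admissible pair, and every attack supported in $\cT$.
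\end{definition}

The \emph{two-level rule} of \cite{ZAD} sets $w_i=\omega$ on $\hT$ and $w_i=1$ on $\cB$.

\subsection{Weighted CSP}

\begin{definition}[\textbf{Weighted CSP}]
The weights $\bw$ have the CSP of order $s$ on $\cB$ if
\begin{equation}\label{eq:csp}
\sum_{i\in\cS}w_i|\bh_i^\top\bx|<\sum_{i\in\cB\setminus\cS}w_i|\bh_i^\top\bx|
\end{equation}
for all $\bx\neq\mathbf 0$ and all $\cS\subseteq\cB$ with $|\cS|\le s$.
\end{definition}

The next lemma is a variant of the standard null space argument.

\begin{lemma}[\textbf{Reduction to the trusted rows}]\label{lem:reduce}
If a rule tolerates $s$ misses, then for every $\cB$ of size $b$ its weights have the CSP of order $s$ on $\cB$. Conversely, if every such $\cB$ has weights with this property, then extending them by zero on $\hT$ gives a rule that tolerates $s$ misses.
\end{lemma}

\begin{proof}
Suppose that $(\bx,\cS)$ violates \eqref{eq:csp}. Enlarging $\cS$ preserves the violation, so assume $|\cS|=s$. Write $v_i=w_i|\bh_i^\top\bx|$, and let $\cF\subseteq\hT$ index the $s$ smallest values of $v_i$ on $\hT$. Since $|\hT|\ge2s$, we have $\sum_{\cF}v_i\le\sum_{\hT\setminus\cF}v_i$.

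The set $\cT=\cS\cup(\hT\setminus\cF)$ forms an admissible pair with $\hT$, and $\sum_{\cT^c}v_i\le\sum_{\cT}v_i$. Let the true state be $\mathbf 0$, and let $e_i=\bh_i^\top\bx$ for $i\in\cT$. The cost \eqref{eq:decoder} equals $\sum_{\cT}v_i$ at the true state and $\sum_{\cT^c}v_i$ at $\bx$. Hence the true state is not the unique minimizer.

For the converse, put $\cS=\cT\cap\cB$. By the triangle inequality, moving from the true state by $\bx\ne\mathbf 0$ raises the cost by at least the right side of \eqref{eq:csp} minus its left side, which is positive.
\end{proof}

\begin{lemma}[\textbf{Normal form}]\label{lem:normal}
Suppose that some rule tolerates some $s\ge0$. Let $1\le D\le n$ and $\theta\le1/(D+1)$. Restrict the state to its first $D$ coordinates. Then the number $N'$ of nonzero rows exceeds $N-b$, and after a change of basis their directions $\bu_i$ satisfy
\begin{equation}\label{eq:iso}
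\sum_i\bu_i\bu_i^\top=(N'/D)I .
\end{equation}
\end{lemma}

\begin{proof}
No nonzero $\bx$ is orthogonal to $b$ rows, because \eqref{eq:csp} would fail with those rows as $\cB$. Hence $N'>N-b\ge Db$, and every proper subspace of $\R^D$ contains fewer than $b<N'/D$ rows. Now apply (F1).
\end{proof}

\begin{remark}
We use only the CSP. The Row-RIP of \cite{ZAD}, as defined there, requires a positive lower bound for submatrices with a single row, and so cannot hold when $n\ge2$.
\end{remark}

\section{Vulnerability Analysis}\label{sec:vuln}

The results of this section give the attacker the following capabilities:
\begin{enumerate}
\item it knows $H$ and the weight rule;
\item it may bring about any admissible pair $(\cT,\hT)$;
\item it may inject arbitrary values on $\cT$.
\end{enumerate}
We begin with the two-level rule. Its weakness is that it treats all trusted rows alike.

\begin{theorem}[\textbf{Limit of two-level weights}]\label{thm:two}
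Let $n\ge2$ and $\theta\le1/20$, and let $H$ be arbitrary. If a rule whose weights are constant on $\cB$ tolerates $s$ misses, then $s<14\theta b$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:normal} with $D=2$. Put $\phi=4\pi b/N'$, so that $\phi\le14\theta<1$. Choose $\ell>0$ such that, among the nonzero rows, at least $N'/4$ have length at most $\ell$ and at least $3N'/4$ have length at least $\ell$.

Directions in the plane, taken up to sign, form a circle of length $\pi$. By averaging, some arc of length $\phi$ contains the directions of at least $(N'/4)(\phi/\pi)=b$ rows of length at most $\ell$. Let $\bx$ be a unit vector perpendicular to the midpoint of this arc. These rows satisfy $|\bh_i^\top\bx|\le\ell\phi/2$.

By \eqref{eq:iso}, the mean of $(\bu_i^\top\bx)^2$ is $1/2$. Thus at least $N'/3$ rows have $|\bu_i^\top\bx|\ge1/2$, and at least $N'/12\ge b$ rows have $|\bh_i^\top\bx|\ge\ell/2$.

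Let $\cS$ consist of $\lceil\phi b\rceil$ rows of the second kind, and complete it to a set $\cB$ of size $b$ using rows of the first kind. Then
\[
\sum_{\cS}|\bh_i^\top\bx|\ge\frac{\phi b\ell}2\ge\sum_{\cB\setminus\cS}|\bh_i^\top\bx| .
\]
Lemma~\ref{lem:reduce} gives $s<\phi b\le14\theta b$.
\end{proof}

This attack can be countered by lowering the weights of the few rows that respond strongly to $\bx$. The next lemma describes a trusted set for which no choice of weights helps.

\begin{lemma}[\textbf{Nearly decoupled groups}]\label{lem:groups}
Let $0<\eta\le1/2$, and let $X$ have nonzero columns $\bx_1,\dots,\bx_L$. Suppose that $\cB$ is partitioned into sets $\cB_1,\dots,\cB_L$ and that there are scalars $\gamma_i$ with
\begin{equation}\label{eq:decoupled}
\|X^\top\bh_i-\gamma_i\one_j\|_1\le\eta|\gamma_i|\qquad(i\in\cB_j).
\end{equation}
Given any weights $\bw$, let $\cS_j\subseteq\cB_j$ satisfy
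\begin{equation}\label{eq:majority}
\sum_{\cS_j}w_i|\gamma_i|\ge\Big(\frac12+\eta\Big)\sum_{\cB_j}w_i|\gamma_i| .
\end{equation}
Then $(\bx_j,\cS_j)$ violates \eqref{eq:csp} for some $j$. Moreover, \eqref{eq:majority} can always be met with $|\cS_j|=\lceil(\frac12+\eta)|\cB_j|\rceil$.
\end{lemma}

\begin{proof}
Define
\[
\mu_j=\sum_{\cS_j}w_i|\bh_i^\top\bx_j|-\sum_{\cB\setminus\cS_j}w_i|\bh_i^\top\bx_j|,\qquad W=\sum_{\cB}w_i|\gamma_i| .
\]
Suppose first that $X^\top\bh_i=\gamma_i\one_j$ for all $j$ and all $i\in\cB_j$. Then \eqref{eq:majority} gives $\sum_j\mu_j\ge2\eta W$. In general, the errors allowed by \eqref{eq:decoupled} change $\sum_j\mu_j$ by at most $\eta W$. Hence $\sum_j\mu_j\ge0$, and some $\mu_j$ is nonnegative. For the last claim, take the indices with the largest values of $w_i|\gamma_i|$.
\end{proof}

Every matrix contains such a trusted set.

\begin{theorem}[\textbf{Limit of all weight rules}]\label{thm:converse}
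For every $\epsilon>0$ there is $\theta_0>0$ with the following property. Let $\theta=b/N\le\theta_0$, and let $n\ge1$ and $H\in\R^{N\times n}$ be arbitrary. If some weight rule tolerates $s$ misses, then
\[
s\le(1+\epsilon)\frac{b}{2d_\star}+1 .
\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/8)$, and set
\[
D=\min\Big\{n,\Big\lfloor(1-\eta)\frac{2\Delta}{\log\Delta}\Big\rfloor\Big\},\qquad
L=\begin{cases}D,&D\le1/\eta,\\ \lfloor(1-\eta)^3D\rfloor,&D>1/\eta.\end{cases}
\]
For small $\theta$ we have $\theta\le1/(D+1)$ and $L\ge(1-4\eta)(1-2\eta)d_\star$. Put the rows in the normal form of Lemma~\ref{lem:normal}.

First, we show that most rows have many close neighbors. By (F3), partition the unit sphere of $\R^D$ into $M\le(9\sqrt D/\eta^2)^D$ cells of diameter at most $\delta=\eta^2/(2\sqrt D)$. As $\theta\to0$,
\[
\log M\le\tfrac12D\log D+D\log(9/\eta^2)\le(1-\eta+o(1))\Delta,
\]
uniformly in $n$. We may therefore assume $M\theta\le\eta/4$. Call $\bu_i$ \emph{heavy} if its cell contains the directions of at least $b$ rows. The number of rows with a direction that is not heavy is at most $Mb\le\eta N/4\le\eta N'/2$.

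Next, we find heavy directions $\bv_1,\dots,\bv_L$ such that $V=[\bv_1\cdots\bv_L]$ has least singular value at least $\eta/2$.

If $D>1/\eta$, let $U$ have the heavy directions as its columns. It has at least $(1-\eta)N'$ columns, and $\|U\|^2\le N'/D$ by \eqref{eq:iso}. Fact (F2) with $\tau=1-\eta$ gives the required directions.

If $D\le1/\eta$, then
\[
\sum_{\text{heavy}}\bu_i\bu_i^\top\succeq\Big(\frac{N'}D-\frac{\eta N'}2\Big)I\succeq\frac{N'}{2D}I .
\]
So every hyperplane through the origin is at distance at least $(2D)^{-1/2}$ from some heavy direction. Choose $D$ heavy directions that maximize $|\det V|$. By maximality, each is at distance at least $(2D)^{-1/2}$ from the span of the others. The rows of $V^{-1}$ then have length at most $\sqrt{2D}$, and $\|V^{-1}\|\le\sqrt2D\le2/\eta$.

Finally, put $X=V(V^\top V)^{-1}$. Then $X^\top\bv_j=\one_j$ and $\|X\|\le2/\eta$. Every $\bu_i$ in the cell of $\bv_j$ satisfies
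\[
\|X^\top\bu_i-\one_j\|_1\le\sqrt L\,\|X\|\,\delta\le\eta .
\]
In particular, the $L$ cells are distinct. From the $j$th cell choose a set $\cB_j$ of at most $\lceil b/L\rceil$ rows, with $b$ rows in total. Condition \eqref{eq:decoupled} holds with $\gamma_i$ equal to the length of the $i$th row. Lemmas~\ref{lem:reduce} and~\ref{lem:groups} give
\[
s<\Big(\frac12+\eta\Big)\Big\lceil\frac bL\Big\rceil\le\frac{1+2\eta}{(1-4\eta)(1-2\eta)}\cdot\frac b{2d_\star}+1 .
\]
Choosing $\eta$ small in terms of $\epsilon$ completes the proof.
\end{proof}

The trusted set just constructed may be spread unevenly over time. The next theorem removes this freedom from the attacker.

\begin{theorem}[\textbf{Limit under per-step budgets}]\label{thm:step}
For every $\epsilon>0$ there is $\theta_0>0$ with the following property. Let $\theta=b/m\le\theta_0$ and $n\ge T^2/\theta$, and let $(A,C)$ be arbitrary. Suppose that a weight rule recovers the state whenever the attack and the prior are $(b,s)$-admissible among the $m$ sensors at each of the $T$ steps. Then
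\[
s\le(1+\epsilon)\frac{\log\Delta}{4\Delta}\,b+1 .
\]
\end{theorem}

\begin{proof}
We may assume that $H$ has full column rank. For a nonzero subspace $E\subseteq\R^n$, let $\nu(E)$ count the rows that do not vanish on $E$. Choose $E$ to minimize $\nu(E)/\dim E$, and to have least dimension among the minimizers. Then $\nu(E')>\nu(E)\dim E'/\dim E$ for every nonzero proper subspace $E'$ of $E$. Passing to annihilators, this is the hypothesis of (F1) for the nonzero restrictions of the rows to $E$. In a suitable basis of $E$, their directions therefore satisfy
\begin{equation}\label{eq:isoT}
\sum_i\bu_i\bu_i^\top=\frac{\nu(E)}{\dim E}I\preceq\frac{Tm}nI .
\end{equation}

Fix $\eta\in(0,1/8)$ and put $L=\lfloor(1-\eta)2\Delta/\log\Delta\rfloor$. Define disjoint symmetric sets
\[
F_j=\big\{\bg\in\R^L:\ \sqrt L\le|g_j|\le\sqrt L+1,\ \ |g_l|\le\eta/\sqrt L\ \text{ for }l\ne j\big\}.
\]
On $F_j$ we have $\|\bg-g_j\one_j\|_1\le\eta|g_j|$. The sets have a common Gaussian measure $p$, and
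\[
\log(1/p)\le\tfrac12L\log L+O_\eta(L)\le(1-\eta+o(1))\Delta .
\]
Thus $p\ge16L\theta$ for small $\theta$.

Let $X$ have $L$ independent Gaussian columns in $E$. Consider a step $t$ at which fewer than $b$ rows vanish on $E$, so that $m_t\ge m/2$ rows do not. Let $Z_{t,j}$ count the rows of this step with $X^\top\bu_i\in F_j$. Its mean is $pm_t\ge2b$. By (F6) and \eqref{eq:isoT}, its variance is at most $pm_tTm/n$. Chebyshev's inequality gives
\[
\Pr(Z_{t,j}<b)\le\Pr(Z_{t,j}<pm_t/2)\le\frac{8T}{np}.
\]
There are at most $TL$ pairs $(t,j)$, and $8T^2L/(np)\le1/2$. Hence some $X$ with nonzero columns has $Z_{t,j}\ge b$ for all these pairs.

At each such step, choose $b$ trusted rows in groups $\cB_{t,j}$ of size at most $\lceil b/L\rceil$, with $X^\top\bu_i\in F_j$ on $\cB_{t,j}$. At every other step, choose $b$ rows that vanish on $E$ and split them into groups of the same sizes, with $\gamma_i=0$. The sets $\cB_j=\bigcup_t\cB_{t,j}$ satisfy \eqref{eq:decoupled}.

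Given the weights, select the $\lceil(\frac12+\eta)|\cB_{t,j}|\rceil$ rows with the largest $w_i|\gamma_i|$ from each $\cB_{t,j}$. Their union over $t$ satisfies \eqref{eq:majority}. If $s\ge(\frac12+\eta)\lceil b/L\rceil$, Lemma~\ref{lem:groups} therefore gives a violation of \eqref{eq:csp} with at most $s$ rows per step. The construction in Lemma~\ref{lem:reduce}, carried out at each step, turns it into an admissible attack that defeats the rule. Hence $s<(\frac12+\eta)\lceil b/L\rceil$, which proves the theorem for small $\eta$.
\end{proof}

\begin{remark}
Some relation between $n$ and $T$ is necessary here. Let $T=n$, let $A$ shift the coordinates cyclically, and let all sensors read the first coordinate. Unit weights on the trusted rows then compute a median at each step and tolerate every $s<b/2$.
\end{remark}

\section{Resilient State Recovery}\label{sec:recovery}

We now design weights for a Gaussian matrix. Both rules put zero weight on the flagged rows. Both identify a small number of directions in which the trusted rows respond too weakly, and lower the weights of the rows that respond strongly in those directions.

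\subsection{Recovery with Optimal Weights}

For $X\in\R^{n\times d}$ of rank $d$ and parameters $\lambda,K>0$, define
\begin{equation}\label{eq:Phi}
\Psi(X)=\frac1b\sum_{i\in\cB}\log\big(1+\|X^\top\bh_i\|_1\big),\qquad
\Phi(X)=\Psi(X)-\lambda\log\big(K^d\vol(X)\big).
\end{equation}
We allow $d=0$, with $\Phi=0$. The rule minimizes $\Phi$ over both $X$ and $d\le L$, and then sets
\begin{equation}\label{eq:weights}
w_i=\frac1{1+\|X^\top\bh_i\|_1}\qquad(i\in\cB).
\end{equation}
The logarithmic objective is modeled on Tyler's scatter estimator \cite{Tyler}. The column exchange used below is the classical argument for Auerbach bases, which also underlies barycentric spanners \cite{AK}.

\begin{theorem}[\textbf{Recovery at the limit}]\label{thm:optimal}
For every $\epsilon\in(0,1)$ there are $\theta_0,c_\epsilon>0$ with the following property. Let $\theta=b/N\le\theta_0$ and $N\ge c_\epsilon n\Delta^3/\theta$, and let $H\in\R^{N\times n}$ be Gaussian. With probability at least $1-e^{-n}$, the rule \eqref{eq:weights}, with suitable $L,\lambda,K$, tolerates every number of misses up to
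\[
(1-\epsilon)\frac b{2d_\star}.
\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/4)$, and set
\[
L=\min\Big\{n,\Big\lceil(1+\eta)\frac{2\Delta}{\log\Delta}\Big\rceil\Big\},\quad
\lambda=\frac{1-\eta}L,\quad
K=\frac{8e\sqrt\Delta}\eta,\quad
s=\Big\lfloor\frac{(1-2\eta)b}{2L}\Big\rfloor .
\]
For small $\theta$ we have $L\le(1+2\eta)d_\star$. It therefore suffices to prove the CSP of order $s$ on every $\cB$ of size $b$, and then to choose $\eta$ small.

For large $c_\epsilon$ and small $\theta$, we have $n<\eta b$, $s\ge\max\{n,b/(8L)\}$ and $\log(eN/s)\le2\Delta$. With probability at least $1-2e^{-2n}\ge1-e^{-n}$, the following three properties hold.
\begin{enumerate}
\item[(a)] Any $n$ rows are linearly independent.
\item[(b)] $\sum_{\cS}|\bh_i^\top\bz|\le8s\sqrt\Delta\,\|\bz\|_2$ for all $\bz$ and all $|\cS|\le s$.
\item[(c)] Every set $\{\bh:\|X^\top\bh\|_1\le R\}$ with $X\in\R^{n\times L}$, $R>0$ and Gaussian measure at most $\eta\theta/4$ contains at most $\eta b/2$ rows.
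\end{enumerate}
Here (a) holds almost surely, (b) follows from (F4) and the Cauchy--Schwarz inequality, and (c) is (F5). None of these properties refers to $\cB$. Fix such an $H$ and any $\cB$ of size $b$.

First, we show that a minimizer exists. By (a) and compactness, there is $\kappa>0$ such that, for every unit vector $\bx$, at most $n-1$ rows have $|\bh_i^\top\bx|<\kappa$. If the longest column of $X$ has length $\xi\ge1$, then $\vol(X)\le\xi^d$ and
\[
\Phi(X)\ge\Big(1-\frac{n-1}b\Big)\log(\kappa\xi)-\lambda d\log(K\xi).
\]
Since $\lambda d\le1-\eta<1-(n-1)/b$, this tends to infinity with $\xi$. Also $\Phi\to\infty$ as $\vol(X)\to0$. Hence a minimizer $X=[\bx_1\cdots\bx_d]$ exists, and $\Phi(X)\le0$.

Second, we show that either $d<L$ or $d=n$. Otherwise $d=L<n$. Put $R=K\vol(X)^{1/L}$. The inequality $\Phi(X)\le0$ says that $\Psi(X)\le(1-\eta)\log R$. The summands of $\Psi$ are nonnegative, so by Markov's inequality at least $\eta b$ trusted rows satisfy $\|X^\top\bh_i\|_1\le R$.

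For a Gaussian vector $\bh$, the density of $X^\top\bh$ is at most $(2\pi)^{-L/2}/\vol(X)$. The $\ell_1$ ball of radius $R$ has volume $(2R)^L/L!$. Thus
\begin{equation}\label{eq:smallball}
\Pr\big(\|X^\top\bh\|_1\le R\big)\le\frac{(2K)^L}{(2\pi)^{L/2}L!}\le\Big(\frac{eK}L\Big)^L .
\end{equation}
Since $L<n$, we have $L=\lceil(1+\eta)2\Delta/\log\Delta\rceil$, and therefore
\[
L\log\frac L{eK}=L\Big(\frac12+o(1)\Big)\log\Delta=(1+\eta+o(1))\Delta .
\]
For small $\theta$, the bound \eqref{eq:smallball} is then below $\eta\theta/4$. This contradicts (c).

Third, we use the minimality of $X$. With the weights \eqref{eq:weights}, define
\[
\|\bx\|_{\bw}=\frac1b\sum_{i\in\cB}w_i|\bh_i^\top\bx|,
\]
which is a norm by (a). For any matrix $X'$ with columns $\bx_j'$, concavity of the logarithm gives
\begin{equation}\label{eq:tangent}
\Psi(X')-\Psi(X)\le\sum_j\|\bx_j'\|_{\bw}-\sum_j\|\bx_j\|_{\bw} .
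\end{equation}
Replacing $\bx_j$ by $t\bx_j$ and differentiating $\Phi$ at $t=1$ shows that $\|\bx_j\|_{\bw}=\lambda$.

Write an arbitrary $\bx\ne\mathbf 0$ as $\bx=X\ba+\bz$, with $\bz$ orthogonal to the columns of $X$. If $a_j\ne0$, replacing $\bx_j$ by $\bx/a_j$ does not decrease $\vol(X)$. Minimality and \eqref{eq:tangent} give $0\le\|\bx\|_{\bw}/|a_j|-\lambda$. Hence
\begin{equation}\label{eq:a}
\|\ba\|_\infty\le\|\bx\|_{\bw}/\lambda .
\end{equation}
If $\bz\ne\mathbf 0$, then $d<n$, and so $d<L$ by the second step. We may then append the column $t\bx$ with $t=e/(K\|\bz\|_2)$. This multiplies $K^d\vol(X)$ by $e$, so minimality and \eqref{eq:tangent} give $0\le t\|\bx\|_{\bw}-\lambda$. Hence
\begin{equation}\label{eq:z}
\|\bz\|_2\le\frac{e\,\|\bx\|_{\bw}}{\lambda K}.
\end{equation}

Finally, let $\cS\subseteq\cB$ with $|\cS|\le s$. The weights satisfy $w_i\le1$ and $w_i|\bh_i^\top X\ba|\le\|\ba\|_\infty$. By (b), \eqref{eq:a} and \eqref{eq:z},
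\[
\sum_{i\in\cS}w_i|\bh_i^\top\bx|
\le s\|\ba\|_\infty+8s\sqrt\Delta\,\|\bz\|_2
\le\frac{(1+\eta)s}\lambda\|\bx\|_{\bw}
\le\frac{(1+\eta)(1-2\eta)}{1-\eta}\cdot\frac b2\|\bx\|_{\bw}
<\frac b2\|\bx\|_{\bw}.
\]
This is \eqref{eq:csp}, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\begin{remark}\label{rem:step}
Apply Theorem~\ref{thm:optimal} to a Gaussian output matrix $C$, with $m$ in place of $N$. At step $t$, use the weights computed from $C$ and the prior of that step. Inequality \eqref{eq:csp} for the vector $A^t\bx$ holds weakly at every step and strictly at $t=0$. Summing over the steps gives recovery under per-step budgets, for every $A$ and every $T$. Thus the constant in Theorem~\ref{thm:step} is also sharp.
\end{remark}

\subsection{Recovery with Efficiently Computed Weights}

The function $\Phi$ is not convex. Replacing its $\ell_1$ norm by a Euclidean norm leads to a simple iteration. The determinant argument that bounds its length is in the spirit of outlier removal \cite{DV}.

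Given an integer $L$, put $K^2=L/4$ and $\lambda=1/(3L)$, and start from $P=0$.
\begin{enumerate}
\item Compute
\[
w_i=(1+\bh_i^\top P\bh_i)^{-1/2},\qquad
\Sigma=\frac1b\sum_{i\in\cB}w_i^2\bh_i\bh_i^\top,\qquad
Q=P+K^{-2}I .
\]
\item Find $\bx$ minimizing $\bx^\top\Sigma\bx$ subject to $\bx^\top Q^{-1}\bx=1$. This is an eigenvalue problem.
\item If $\bx^\top\Sigma\bx\ge\lambda$, return $\bw$. Otherwise, replace $P$ by $P+\bx\bx^\top$ and repeat.
\end{enumerate}

\begin{theorem}[\textbf{Recovery with spectral weights}]\label{thm:spectral}
There are absolute constants $c_1,c_2$ with the following property. Let $\theta=b/N\le1/3$, $L=\lceil c_1\Delta\rceil$ and $N\ge c_2n\Delta^3/\theta$, and let $H\in\R^{N\times n}$ be Gaussian. With probability at least $1-e^{-n}$, the iteration stops within $L$ rounds for every $\cB$ of size $b$, and the resulting rule tolerates every number of misses up to $b/(30L)$.
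\end{theorem}

\begin{proof}
Put $s=\lfloor b/(30L)\rfloor$. Choose $c_1$ so large that
\[
25\log(60eL/\theta)\le K^2\qquad\text{and}\qquad e^{-L/5}\le\theta/8
\]
for all $\theta\le1/3$. For large $c_2$, we have $s\ge\max\{n,b/(60L)\}$. By (F4) and (F5), the following hold with probability at least $1-e^{-n}$.
\begin{enumerate}
\item[(a)] $\|H_{\cS}\|^2\le K^2s$ whenever $|\cS|\le s$.
\item[(b)] Every set $\{\bh:\bh^\top P\bh\le1\}$, with $P\succeq0$ of rank at most $L$ and Gaussian measure at most $\theta/8$, contains at most $b/4$ rows.
\end{enumerate}

Each update doubles $\det Q$, because $\bx^\top Q^{-1}\bx=1$. It raises $\frac1b\sum_{\cB}\log(1+\bh_i^\top P\bh_i)$ by at most $\bx^\top\Sigma\bx<\lambda$. Suppose that $L$ updates occur. Then $\det(I+K^2P)=2^L$, and this average is below $1/3$. Since $1/3<\frac12\log2$, more than $b/2$ trusted rows satisfy $\bh_i^\top P\bh_i\le1$. However, for a Gaussian vector $\bh$,
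\[
\Pr(\bh^\top P\bh\le1)\le e^{K^2/2}\,\mathbb E\,e^{-K^2\bh^\top P\bh/2}=e^{L/8}2^{-L/2}\le e^{-L/5}\le\theta/8 .
\]
This contradicts (b), so the iteration stops within $L$ rounds.

Now consider the returned weights. Scale any $\bx\neq\mathbf 0$ so that $\bx^\top Q^{-1}\bx=1$, and put $v_i=w_i|\bh_i^\top\bx|$. The stopping test gives $\sum_{\cB}v_i^2\ge\lambda b\ge10s$. The vector $\bq=Q^{-1}\bx$ satisfies $\bq^\top P\bq\le1$ and $\|\bq\|_2\le K$. Since $\bx=P\bq+K^{-2}\bq$, the Cauchy--Schwarz inequality gives
\[
v_i\le w_i(\bh_i^\top P\bh_i)^{1/2}+K^{-2}|\bh_i^\top\bq|\le1+K^{-2}|\bh_i^\top\bq| .
\]
Let $\cS$ index the $s$ largest values of $v_i$ on $\cB$. By (a), $\sum_{\cS}v_i^2\le4s$. Hence $\sum_{\cS}v_i\le2s$, and $v_i\le2$ outside $\cS$. It follows that
\begin{equation}\label{eq:beta}
\sum_{\cB\setminus\cS}v_i\ge\frac12\sum_{\cB\setminus\cS}v_i^2\ge3s\ge\frac32\sum_{\cS}v_i .
\end{equation}
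This proves \eqref{eq:csp}, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{remark}
Inequality \eqref{eq:beta} is the CSP of \cite{ZAD} with parameter $\beta=2/3$ for the weighted trusted rows. Suppose that the safe measurements carry noise of $\ell_1$ norm at most $\varepsilon$. Since $w_i\le1$, the argument given there shows that the estimate $\hat\bx$ satisfies $\sum_{\cB}w_i|\bh_i^\top(\hat\bx-\bx)|\le10\varepsilon$.
\end{remark}

\section{Precision Requirements}\label{sec:precision}

For an admissible prior,
\[
1-\PPV=\frac\theta{1-\theta}\cdot\frac sb .
\]
Table~\ref{tab} uses this identity to compare the estimators. Its last row is the usual benchmark. If any $n$ rows are independent and $2s\le b-n$, then only the true state agrees with all but $s$ of the trusted measurements, so an exhaustive search recovers it.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
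\begin{tabular}{|l|l|l|}
\hline
Estimator & Tolerable $1-\PPV$ & Scope\\ \hline
Two-level weights & at most $(14+o(1))\,\theta^2$ & every matrix\\ \hline
Spectral weights & at least of order $\theta/\log(1/\theta)$ & Gaussian matrices\\ \hline
Best weights & $(1+o(1))\,\theta\,\dfrac{\log\log(1/\theta)}{4\log(1/\theta)}$ & best over all matrices\\[4pt] \hline
Exhaustive search & at least $(1-o(1))\,\theta/2$ & general position\\ \hline
\end{tabular}
\caption{Precision needed when a fraction $1-\theta$ of the measurements is attacked. Here $n\ge2\Delta/\log\Delta$, and $N\to\infty$ before $\theta\to0$.}
\label{tab}
\end{table}

Two-level weights lose a factor of order at least $1/\theta$ against exhaustive search. Weights adapted to the trusted rows reduce the loss to $(2+o(1))\Delta/\log\Delta$. No placement of sensors and no other weight rule reduces it further.

\section{Conclusion}\label{sec:conclusion}

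In the noise-free model with a worst-case prior, we have determined the best resilience of a weighted $\ell_1$ estimator as the attacked fraction tends to one. The tolerable fraction of attacked measurements in the trusted set is asymptotic to $1/(2d_\star)$, with $d_\star$ given by \eqref{eq:dstar}. Gaussian sensors attain it with a number of measurements within a factor $O(\log^3(1/\theta))$ of the minimum $n/\theta$. The two-level weights of \cite{ZAD} fall short by a factor $\theta^{-1+o(1)}$ or more whenever $n\ge2$.

Several questions remain. Our sharp bounds are asymptotic and do not identify the best weights at a moderate attack level such as $60\%$. The constants in Theorem~\ref{thm:spectral} have not been optimized, and we do not know whether the remaining factor $\log\log(1/\theta)$ can be gained in polynomial time. For per-step budgets, the threshold is open when $T<n<T^2/\theta$. Finally, the limits of Section~\ref{sec:vuln} do not cover weights that are updated from the residuals, or detectors whose errors are random and outside the attacker's control.

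\end{document}
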